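# Erasing working memory by global excitation: the role of synaptic time constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

A direction held in working memory can be represented by a persistent bump of activity, which must be removed at the end of the trial. Suarez-Perez, Harish and Hansel found that in a ring model with an accelerating neuronal transfer function (TF), a very brief pulse of global excitation removes the bump. They argued that a prolonged pulse can do so only if the network response saturates. Here we determine how slow the input can be. We consider rate networks with cosine connectivity, exponential synapses without delay, and one convex TF shared by the two populations, starting from a stationary bump. We prove that if inhibition decays at least as fast as both the recurrent excitation and the synapse carrying the input, then no global excitatory input erases the bump, whatever its amplitude or waveform. The condition is exact: for every other choice of the three time constants we construct a bistable network that global excitation does switch off. In particular, whenever inhibition is slower than recurrent excitation, there is a network without saturation that is switched off by a long pulse with an arbitrarily slow decay. For the bistable one-population model with a two-slope TF and net inhibition, we also find the cost of approaching the threshold. The smallest erasing amplitude, optimized over all waveforms, diverges with exponent $1+J_1/(2|J_0|)$, where $J_0$ and $J_1$ are the uniform and modulated couplings.

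**Keywords:** working memory, ring model, switch-off, synaptic time constants, monotone dynamics

## Introduction

A working memory has to be cleared once its content has been used. In oculomotor delayed-response tasks, direction-selective activity in the prefrontal cortex lasts through the delay and ends around the time of the saccade. Many neurons briefly fire more at that time [1]. This has led to the proposal that the reset signal is excitatory and carries no information about the stored direction.

The usual setting for this proposal is the ring model [2], in which a direction is stored as the position of an activity bump. Nonspecific excitation ends persistent activity in detailed spiking networks [3, 4]. It can do so by synchronizing spikes [5, 6]. Oscillatory input can also clear memory states [7, 8], including bumps [9]. These studies exhibit particular inputs that succeed in particular networks.

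Suarez-Perez, Harish and Hansel [10] related the switch-off to the shape of the neuronal transfer function (TF). With a saturating TF, prolonged global excitation removes the bump. With an accelerating, or *expansive*, TF, they obtained switch-off by very short rectangular pulses, and concluded that excitation must then be fast on the synaptic time scale. They asked what could produce an input much faster than the network's own synapses, and suggested that slow NMDA-mediated recurrence might help. They also argued that switch-off by a prolonged pulse requires a saturating network response.

In this paper we let the input arrive through a synapse of its own and allow any presynaptic activity. We find the exact set of time constants for which some expansive network, with cosine connectivity and a TF shared by both populations, can be switched off. The time scale that the input must beat is that of inhibition, and an arbitrarily small advantage can suffice. In the one-population model with net inhibition, we determine the exponent with which the required amplitude diverges as this advantage vanishes. If inhibition is slower than recurrent excitation, there are networks that need neither a fast input nor saturation.

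## Results

### Global excitation delivered through a synapse

We use the rate model of [10], with the same TF $g$ in both populations. Write $\langle\cdot\rangle$ for the average over the preferred direction $\theta$. For $X\in\{E,I\}$ the synaptic activities obey

$$\tau_X\dot m_X(\theta,t)=-m_X(\theta,t)+g\big(I(\theta,t)\big),\qquad I=a+b\cos\theta, \tag{1}$$

$$a=C+u(t)+J_0^Em_0^E-J_0^Im_0^I,\qquad b=J_1^Em_1^E-J_1^Im_1^I. \tag{2}$$

Here $m_0^X=\langle m_X\rangle$, $m_1^X=\langle m_X\cos\theta\rangle$, $C$ is the background input and $u$ is the global stimulus. The couplings $J_i^X$ are nonnegative, and $J_i=J_i^E-J_i^I$. A global stimulus preserves symmetry about $\theta=0$, so no sine term appears.

We call the network *expansive* if $g$ is nonnegative, nondecreasing and convex. This includes power laws and the *two-slope* TF of [10],

$$g(I)=I_++(\beta-1)(I-1)_+,\qquad \beta>1,\quad I_+=\max(I,0).$$

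**Steady states.** A *bump* is a fixed point with $u=0$ and $b>0$. Its values are starred, and $m_i^E=m_i^I=m_i^*$ there. A *baseline* is a fixed point with $u=0$ and $b=0$. "Stable" means linearly stable, apart from the neutral rotation of a bump. An input *erases* a bump if the solution that starts at the bump converges to a stable baseline.

**Inputs.** A *$\tau_s$-input* is any signal that an excitatory synapse with decay time $\tau_s$ can deliver:

$$u(t)=\int_{[0,t]}e^{-(t-s)/\tau_s}\,d\nu(s),\qquad \nu\ge0. \tag{3}$$

The locally finite measure $\nu$ is the presynaptic activity, and we call its atoms *volleys*. Equivalently, $u\ge 0$ and $e^{t/\tau_s}u(t)$ is nondecreasing. The class therefore also contains all inputs through slower synapses, all synapses with a finite rise time and this decay time, and their sums.

### Fast inhibition prevents the switch-off

**Theorem 1.** *Let $\tau_I\le\tau_E$ and $\tau_I\le\tau_s$. In any expansive network that starts at a bump, every $\tau_s$-input gives*

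$$m_0^X(t)\ge m_0^*,\qquad m_1^X(t)\ge m_1^*>0,\qquad X\in\{E,I\},$$

*for as long as the solution exists. In particular, the bump cannot be erased. The same holds if $m_E$ is a weighted average of finitely many synaptic components, each with time constant at least $\tau_I$.*

Thus the stored modulation never falls below its delay value, even briefly, however strong the inhibition is.

The reason is easiest to see when $\tau_E=\tau_I$ and $J_0<0$. Raising $a$ strengthens the bump, while raising $b$ recruits inhibition and lowers $a$. Such a negative feedback loop might be expected to produce a rebound. However, in the variables $b$ and $a+\sqrt{|J_0|/J_1}\,b$, each variable promotes the other. The stimulus enters these equations only through $u+\tau_I\dot u$, which is nonnegative when $\tau_s\ge\tau_I$. In Methods we show that slower excitatory synapses add only positive feedback to this structure.

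### The cost of the switch-off near the threshold

We next take the one-population model of [10], with $\tau_E=\tau_I=\tau$. Let $U_{crit}$ be the infimum of $\sup_t u(t)$ over all $\tau_s$-inputs that erase a given bump, with $U_{crit}=\infty$ if there are none.

**Theorem 2.** *Consider a two-slope network with $\tau_E=\tau_I=\tau$, $J_0<0$, $J_1<2$ and $0<C<1-J_0$, starting at a stable bump. Then $U_{crit}$ is finite if and only if $\tau_s<\tau$. Put*

$$\varepsilon=\frac{\tau}{\tau_s}-1,\qquad p=\frac{J_1}{2|J_0|}.$$

*For every $\gamma<1+p$ there are constants $c,M>0$ such that, for all small $\varepsilon>0$,*

$$c\,\varepsilon^{-\gamma}\le U_{crit}\le M\varepsilon^{-(1+p)}.$$

*A single volley achieves the upper bound.*

The exponent $1+p$ depends on neither $\beta$ nor $C$, and no shaping of the input improves it. For the example in [10], with $J_0=-1.5$ and $J_1=1.2$, it equals $1.4$. The minimal charge $\int u\,dt$ has the same exponent, because $\int u\,dt\ge\tau_s\sup u$, with equality for one volley.

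The two terms of the exponent have separate origins. A volley of size $U$ leaves an excess of inhibition only of order $\varepsilon U$. While this excess develops, the network sits on the steep branch of the TF, and the bump gains a factor of order $\varepsilon^{-p}$ relative to passive decay. The inhibition has to outweigh this gain.

### Switch-off with slow recurrent excitation

The bound on $\tau_s$ in Theorem 1 is also sharp when recurrent excitation is slow. In the next two theorems the network has a stable baseline, a stable bump, and nonnegative connectivity profiles, $J_0^X\ge J_1^X\ge0$.

**Theorem 3.** *Whenever $\tau_s<\tau_I\le\tau_E$, there is such a two-slope network, with $\beta=7$, whose bump is erased by a $\tau_s$-input made of finitely many volleys.*

### Slow switch-off without saturation

**Theorem 4.** *Whenever $\tau_E<\tau_I$, there is such a two-slope network, with $\beta=5/4$, that has the following property. For every sufficiently large $U$, every $\tau_s>0$, and every sufficiently large $T$ (depending on $U$ and $\tau_s$), the bump is erased by the $\tau_s$-input*

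$$u(t)=U\quad(0\le t\le T),\qquad u(t)=Ue^{-(t-T)/\tau_s}\quad(t>T).$$

This network has the same fixed points as an expansive one-population model, and its homogeneous fixed point is unstable during the pulse. The pulse starts a population oscillation in which all neurons are silent for part of each cycle. The gain averaged over a cycle is then too small to sustain the bump. When the input is withdrawn, the oscillation stops and the network returns to baseline.

Theorems 1, 3 and 4 cover all choices of time constants.

**Corollary.** *Given $\tau_E,\tau_I,\tau_s>0$, there is an expansive network (1)–(2) with a stable bump that some $\tau_s$-input erases if and only if*

$$\min(\tau_E,\tau_s)<\tau_I.$$

## Discussion

### How fast the input has to be

Within the rate model, these results answer the question about input speed raised in [10]. The input need not be much faster than the network's synapses. In the setting of Theorem 2, any faster synapse works, at a cost polynomial in $1/\varepsilon$.

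Slow NMDA recurrence does not remove the requirement, because the input is compared with inhibition. For example, the decay times listed in [10] are 5 ms for AMPA, 50 ms for NMDA and 5 ms for GABA$_A$. With these values, Theorem 1 excludes erasure by every mixture of AMPA and NMDA input in a rate network with a shared convex TF.

The necessity of saturation for slow switch-off also depends on the time constants. Theorem 1 shows that a convex TF rules out slow switch-off when $\tau_I\le\tau_E$. Theorem 4 gives a counterexample for every ratio $\tau_I/\tau_E>1$.

### Relation to other mechanisms and methods

Slow inhibition is known to destabilize bumps through oscillations [11], and recent work finds that such instabilities can silence a memory [12]. In Theorem 4 the bump is stable throughout the delay and the oscillation occurs only in response to the reset signal. Unlike in [7–9], the input does not itself oscillate.

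Our proofs draw on monotone control systems [13] and on indefinite quadratic forms and their invariant cones [14, 15]. The combination $u+\tau\dot u$ is familiar from the equivalence of the two standard forms of rate equations [16]. The proof of Theorem 4 adapts the classical comparison of the two halves of a Liénard orbit [17]. It also uses the stability of a two-zone piecewise-linear limit cycle, which belongs to the theory in [18] and which we check directly. To our knowledge, the bound over all input waveforms, the classification of time constants and the critical exponent are new.

### Limits of the results

Theorem 1 assumes cosine connectivity, a shared TF, and inhibition without delay or rise time. It does not cover spiking dynamics or the effective-saturation networks of [10], whose two TFs differ.

The restriction to global input is essential. In the setting of Theorem 2, the tuned input $b^*e^{-t/\tau}(1-\cos\theta)$ cancels the modulation of the total input for all time and erases the bump. It requires knowledge of the stored direction.

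Theorems 3 and 4 are existence statements. Their networks are chosen to make the proofs possible, and we do not claim that their amplitudes or durations are physiological.

## Methods

### Rate model

Time is measured in units of $\tau_I$. We write $\rho=\tau_I/\tau_E$, and $g'$ denotes the right derivative. With $r_i(a,b)=\langle g(I)\cos^i\theta\rangle$, the vectors $m^X=(m_0^X,m_1^X)$ and $r=(r_0,r_1)$ satisfy

$$\dot m^I=r-m^I,\qquad \dot m^E=\rho(r-m^E).$$

Higher Fourier components do not feed back. Integration by parts gives

$$r_1=b\,\langle g'(I)\sin^2\theta\rangle. \tag{4}$$

At a bump, therefore, $J_1\langle g'(I^*)\sin^2\theta\rangle=1$, $J_1>0$ and $m_1^*>0$.

For two input profiles $I=a+b\cos\theta$ and $I^\circ=a^\circ+b^\circ\cos\theta$ with $b,b^\circ\ge0$,

$$r-r^\circ=P\binom{a-a^\circ}{b-b^\circ},\qquad P_{ij}=\langle\mu\cos^{i+j}\theta\rangle,\qquad \mu=\int_0^1g'\big(sI+(1-s)I^\circ\big)\,ds. \tag{5}$$

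Since $\mu\ge0$, the matrix $P$ is positive semidefinite. Convexity makes $\mu$ a nondecreasing function of $\cos\theta$, so $P_{01}\ge0$.

### Positivity of the response (Theorem 1)

We use the standard fact that a linear system with nonnegative off-diagonal coefficients, called *cooperative*, preserves nonnegativity.

**Lemma 1.** *Let $D=\mathrm{diag}(d_0,d_1)$ have entries of any sign. Let $P(t)$ be a bounded, measurable, symmetric positive semidefinite $2\times2$ matrix with $P_{01}\ge0$. Then the solution of*

$$\partial_t\Phi(t,s)=P(t)\big(D\,\Phi(t,s)+\mathrm{Id}\big),\qquad \Phi(s,s)=0,$$

*has nonnegative entries for $t\ge s$.*

*Proof.* The hypotheses are symmetric in the two indices, so it suffices to treat the first column $(X_0,X_1)$. Put $h=(1+d_0X_0,\;d_1X_1)$. Then $\dot X=Ph$, and

$$\dot h_0=d_0P_{00}h_0+d_0d_1P_{01}X_1,\qquad \dot X_1=P_{01}h_0+d_1P_{11}X_1, \tag{6}$$

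with initial values $h_0=1$ and $X_1=0$.

If $d_0d_1\ge0$, system (6) is cooperative, so $X_1\ge0$.

If $d_0<0<d_1$, set $k=\sqrt{|d_0|d_1}$ and $Z=h_0+kX_1$. Then

$$\dot Z=(d_0P_{00}+kP_{01})Z+k\big(|d_0|P_{00}-2kP_{01}+d_1P_{11}\big)X_1,$$

$$\dot X_1=P_{01}Z+(d_1P_{11}-kP_{01})X_1.$$

This system is cooperative because $P$ is positive semidefinite. Again $X_1\ge0$.

These cases include every $d_1\ge0$. For such $d_1$ we then have $\dot X_0\ge d_0P_{00}X_0$, so $X_0\ge0$.

For $d_1<0$, use

$$\frac{d}{dt}\big(2X_0+d_0X_0^2+d_1X_1^2\big)=2h^TPh\ge0.$$

It gives $X_0(2+d_0X_0)\ge0$. The continuous function $X_0$ starts at zero and cannot take small negative values, so $X_0\ge0$. In the one remaining case, $d_1<0<d_0$, this gives $h_0\ge1$, and (6) yields $X_1\ge0$. ∎

*Proof of Theorem 1.* Write $m^E=\sum_kw_km^k$, where the weights are nonnegative and sum to one, and $\dot m^k=\rho_k(r-m^k)$ with $0<\rho_k\le1$. Define $\xi^k$ by $\dot\xi^k=\rho_k(m^I-\xi^k)$ and $\xi^k(0)=m^*$. Then

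$$m^k=\rho_km^I+(1-\rho_k)\xi^k, \tag{7}$$

because both sides solve the same initial value problem.

Let $T$ be a time in the interval of existence such that $b>0$ on $[0,T)$. Put $X=e^t(m^I-m^*)$ and $Y^k=e^t(\xi^k-m^*)$. Apply (5) with the bump as reference. On $[0,T]$ we obtain

$$\dot X=P(t)(DX+V),\qquad \dot Y^k=(1-\rho_k)Y^k+\rho_kX,$$

where

$$d_i=J_i^E\sum_kw_k\rho_k-J_i^I,\qquad V=\binom{e^tu}{0}+\mathrm{diag}(J_0^E,J_1^E)\sum_kw_k(1-\rho_k)Y^k.$$

Regard $P(t)$ as given. By superposition, $X(t)=\int_{[0,t]}\Phi(t,s)\,dV(s)$, with $V(0^-)=0$. The measure $d(e^su)$ is nonnegative because $\tau_s\ge1$. Moreover,

$$\dot Y^k(s)=\rho_kX(s)+\rho_k(1-\rho_k)\int_0^se^{(1-\rho_k)(s-s')}X(s')\,ds'.$$

By Lemma 1, $X$ therefore solves a linear Volterra equation with nonnegative forcing and a bounded nonnegative kernel. Its Neumann series converges and has nonnegative terms. Hence $X\ge0$ and $Y^k\ge0$. With (7), this gives the claimed inequalities on $[0,T]$.

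Finally, on this interval

$$\dot b+b=d_1r_1+J_1^E\sum_kw_k(1-\rho_k)m_1^k\ \ge\ d_1r_1.$$

By (4), $|r_1|$ is at most a constant times $b$, so $b(T)>0$. Thus $b$ has no first zero, and the inequalities hold throughout the interval of existence. ∎

### Reduction to one population (Theorem 2)

Put $K=-J_0$ and $J=J_1$. For a $\tau_s$-input, $\dot u=-(1+\varepsilon)u+\nu$, and so

$$\dot a=-a+C-Kr_0+\nu-\varepsilon u,\qquad \dot b=-b+Jr_1. \tag{8}$$

The baseline has input $a_0=C/(1+K)\in(0,1)$, and it is stable because $J<2$. By (4), the existence of a bump implies $\beta J\ge2$.

Theorem 1 covers $\varepsilon\le0$. The class of inputs grows with $\varepsilon$, so it remains to prove the two bounds for small $\varepsilon>0$.

#### A single volley

Take $u=Ue^{-(1+\varepsilon)t}$ with $U=M\varepsilon^{-1-p}$, and let $k=K\beta$. Since $r_0\ge\beta a-\beta$, the function $\tilde a=e^ta$ satisfies

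$$\dot{\tilde a}\le-k\tilde a+(C+k)e^t-\varepsilon Ue^{-\varepsilon t},\qquad \tilde a(0)=a^*+U.$$

Define $t_1$ by $e^{kt_1}=8k/\varepsilon$. As $\varepsilon\to0$ we have $t_1\to\infty$ and $\varepsilon t_1\to0$. Hence, for small $\varepsilon$,

$$\tilde a(t_1)\le\frac{\varepsilon(a^*+U)}{8k}+(C+k)e^{t_1}-\frac{\varepsilon U}{2k}.$$

By (4), $e^{t_1}b(t_1)\le b^*e^{\beta Jt_1/2}=b^*(8k/\varepsilon)^p$. Also $e^{t_1}\le(8k/\varepsilon)^p$, since $\beta J\ge2$. Both quantities are $O(\varepsilon U/M)$. For a large $M$ independent of $\varepsilon$, we get

$$e^{t_1}(a+b)(t_1)\le-\frac{\varepsilon U}{4k}.$$

While $a+b\le0$, all neurons are silent, $e^tb$ is constant, and $\frac{d}{dt}[e^t(a+b)]\le Ce^t$. Silence therefore lasts at least until the time $t_2$ given by $e^{t_2}=\varepsilon U/(4kC)$. For large $M$ we have $t_2>t_1$ and $b(t_2)=O(1/M)<1-a_0$.

After $t_2$, the inequality $r_0\ge a$ gives $\dot a\le C-(1+K)a$, so $a\le a_0$. As long as $b<1-a_0$, every input is below 1, and (4) gives $\dot b\le(J/2-1)b$. Thus $b$ decreases to zero. Then $\dot a=C-a-Kg(a)+o(1)$, so $a\to a_0$. This proves the upper bound.

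#### A lower bound for every waveform

We construct a barrier that keeps the network above the bump of a slightly smaller background input. Fix $\sigma\in(0,1)$ and put

$$\kappa=\sqrt{K/J},\qquad q=\frac{J}{J+2K},\qquad\text{so that}\quad \frac1{1-q}=1+p.$$

Constants below may depend on the network and on $\sigma$, but not on $\varepsilon$ or the input. Suppose that $u\le U$, with $U\ge1$.

We may assume that $\nu$ is smooth and $u(0)=0$. Indeed, causal mollification preserves (3) and the bound $u\le U$, and the corresponding synaptic activities converge locally uniformly.

**Reference state.** The map $r$ is $C^1$ for $b>0$, and its derivative at the bump is the matrix $P$ in (5) with $\mu=g'(I^*)$. Here $P_{01}>0$. Otherwise $g'(I^*)$ would be constant almost everywhere, giving $JP_{11}=1$ and a singular Jacobian.

In the coordinates $(a+\kappa b,\,b)$, the off-diagonal entries of the Jacobian are

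$$\sqrt{KJ}\,\langle g'(I^*)(\cos\theta-\kappa)^2\rangle>0\qquad\text{and}\qquad JP_{01}>0.$$

The inverse of a stable $2\times2$ matrix with positive off-diagonal entries has only negative entries. By the implicit function theorem, both coordinates of the bump increase strictly with $C$.

Fix a small $\Delta\in(0,C)$, and let $(a^\circ,b^\circ)$ be the nearby bump at background $C-\Delta$. Define

$$x=a-a^\circ,\qquad y=b-b^\circ,\qquad z=x+\kappa y,\qquad \delta r=r-r^\circ.$$

The trajectory starts in the open cone $\mathcal K=\{y>0,\ z>0\}$. It suffices to show that it stays there.

For a function $f(x,y)$, let

$$\mathcal Df=f+(-x-K\delta r_0)\,\partial_xf+(-y+J\delta r_1)\,\partial_yf.$$

Along solutions of (8),

$$\dot f=-f+\mathcal Df+(\Delta+\nu-\varepsilon u)\,\partial_xf. \tag{9}$$

**Basic estimates.** In $\mathcal K$, equation (5) and $0\le\mu\le\beta$ give

$$\mathcal Dz=\sqrt{KJ}\,\big\langle\mu\,(\cos\theta-\kappa)\big(z+(\cos\theta-\kappa)y\big)\big\rangle\ \ge\ -\beta\sqrt{KJ}\,\frac{z^2}{4y}. \tag{10}$$

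Let $R=\sqrt{y^2-\min(x,0)^2/\kappa^2}$, which is $C^1$ on $\mathcal K$. Then

$$\mathcal DR=\frac JR\big\langle\mu\,(x+y\cos\theta)^2\big\rangle\ge0\quad(x\le0),\qquad \mathcal DR=J\delta r_1\ge c\min(x,1)\quad(x\ge0). \tag{11}$$

The last bound holds because $r_1$ is nondecreasing in both arguments and $\partial_ar_1>0$ near the reference state.

**The barrier.** Put $\chi=x+\kappa y/2$ and $\psi=N\max(a,b)^qb^{1-q}$, and define

$$W=\min(R,Lz)+c_1\min(\chi_+,\psi).$$

Here $L=\max\big(2/\kappa,\ \beta\sqrt{KJ}/(4\sigma)\big)$. We choose $N$ so large that $\chi\ge\psi$ implies $x\ge0$ and $a\ge b+1$. This is possible because $\chi\ge\psi$ implies $x\ge(N-\kappa/2)b$, and $b>b^\circ>0$ in $\mathcal K$.

We claim that, for small $c_1>0$, there are constants $c_2,L'>0$ such that

$$\mathcal DW\ge-\sigma W,\qquad \eta\le\partial_xW\le L',\qquad \eta:=c_2U^{q-1}, \tag{12}$$

on each smooth piece of $W$ in $\mathcal K\cap\{a\le C+U\}$. The trajectory obeys $a\le C+U$ because $m_0\ge0$. There are four pieces.

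1. **$\chi\le0$ and $Lz\le R$.** Here $W=Lz$ and $z\le y/L$. Equation (10) gives the claim.

2. **$\chi\le0$ and $R\le Lz$.** Here $W=R$ and $\mathcal DW\ge0$. We have $\partial_xR=|x|/(\kappa^2R)\ge1/(2\kappa)$. Also $\kappa^2R^2=z(\kappa y+|x|)\ge R|x|/L$, so $\partial_xR\le L$.

3. **$0\le\chi\le\psi$.** Here $Lz\ge y\ge R$, so $W=R+c_1\chi$ and $c_1\le\partial_xW\le L+c_1$. We first show that $\mathcal DR+\sigma R\ge c(|x|+y)$. For $x\le0$ this follows from $|x|\le\kappa y/2$ and $R\ge\sqrt3\,y/2$. For $x\ge0$, the inequality $x\le\psi$ bounds $a/b$ from above, since $q<1$. Then $x\le c'(1+y)$, and (11) gives the bound. On the other hand, $|\mathcal D\chi|\le c''(|x|+y)$ by (5). A small $c_1$ gives the claim.

4. **$\chi\ge\psi$.** Here $W=y+c_1Na^qb^{1-q}$. All neurons are on the steep branch, so $r_0\le\beta a$ and $r_1=\beta b/2$. Since $C-\Delta>0$,
$$\mathcal D\psi\ge\psi\,\big[-qK\beta+(1-q)\beta J/2\big]=0.$$
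Also $\mathcal Dy\ge0$ by (11). Finally, $\partial_xW=c_1Nq\,(b/a)^{1-q}$, and $b^\circ/(C+U)\le b/a\le1$.

This proves (12).

**Integration.** Along the trajectory in $\mathcal K$, $W$ is locally Lipschitz. At almost every time its derivative equals that of a piece containing the current point. Equations (9) and (12) give

$$\dot W\ge-(1+\sigma)W+\eta(\Delta+\nu)-L'\varepsilon u.$$

Write $\bar f(t)=\int_0^te^{-(1+\sigma)(t-s)}f(s)\,ds$. Integration by parts gives $0\le\bar\nu=u-(\sigma-\varepsilon)\bar u$. Hence $\bar u\le2u/\sigma$ when $\varepsilon\le\sigma/2$.

Now split the integral (3) at time $t-\log U$. The older part contributes at most $1$, and the recent part at most $U^\sigma\bar\nu$. It follows that

$$W(t)\ge\min\Big(W(0),\frac{\eta\Delta}{2}\Big)+\eta\bar\nu-\frac{2L'\varepsilon}{\sigma}\big(1+U^\sigma\bar\nu\big).$$

If $\varepsilon U^{1-q+\sigma}$ is below a suitable constant, $W$ stays bounded away from zero. So does $z$, because $W\le(L+c_1)z$. While $z>0$, equation (5) gives $\dot y\ge-(1+J\kappa\beta)y$, so $y$ cannot vanish either.

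The trajectory therefore stays in $\mathcal K$, and $b\ge b^\circ$ for all time. Hence $U_{crit}\ge c\,\varepsilon^{-1/(1-q+\sigma)}$ for small $\varepsilon$. Since $\sigma$ is arbitrary, Theorem 2 follows. ∎

### Two populations with untuned inhibition

Both constructions use a two-slope TF, $J_1^I=0$, $J=J_1^E<2$ and $K=J_0^I-J_0^E>0$. Put $d=\rho J_0^E-J_0^I$. The variables $(m_0^E,m_0^I,b)$ form a closed system. By (4), $b$ stays positive and

$$\dot b\le\rho\,\big(\beta\,\mathbf 1_{\{a+b>0\}}-1\big)\,b. \tag{13}$$

Thus the bump decays if the fraction of time during which any neuron fires stays below a constant smaller than $1/\beta$.

**Stability.** At a bump, take $P$ with $\mu=g'(I^*)$ and put $\ell=\rho(1-JP_{11})$. Linearization gives the characteristic polynomial

$$(s+1)(s+\rho)(s+\ell)+(\rho K-ds)\big[P_{00}(s+\ell)+\rho JP_{01}^2\big]. \tag{14}$$

The sine mode of $m_E$ has the zero eigenvalue of rotation. All remaining modes have eigenvalue $-1$ or $-\rho$.

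The baseline is unique because $a+Kg(a)$ is strictly increasing. If $a_0=C/(1+K)\in(0,1)$, its input is $a_0$, and it is stable when $d<1+\rho$.

The following lemma, a version of the usual converging-input argument [19], lets us end the stimulus.

**Lemma 2.** *Suppose that the baseline is stable and that the homogeneous system ($b=0$) has two properties:*

*(i) its nonnegative solutions are bounded under bounded input;*

*(ii) it has no periodic orbit when $u=0$.*

*Suppose that a bounded $\tau_s$-input produces a bounded trajectory from the bump, with $b\to0$. Then stopping its presynaptic activity at any sufficiently late time gives an input that erases the bump.*

*Proof.* After the stop, $(m_0^E,m_0^I,b,u)$ follows an autonomous system with $\dot u=-u/\tau_s$. The baseline is asymptotically stable in this system, so its basin is open.

By the Poincaré–Bendixson theorem, the basin contains all nonnegative states with $b=u=0$. A nonnegative state with $b=0$ and $u>0$ has a bounded orbit whose limit set consists of such states, so it also lies in the basin.

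The driven trajectory approaches a compact set of nonnegative states with $b=0$. At all late times it therefore lies in the basin. ∎

### A train of volleys (Theorem 3)

Here $\rho\le1$ and $1/\tau_s=1+\varepsilon$. By the nesting of input classes, we may assume $0<\varepsilon\le1$.

**The network.** Take $\beta=7$, $J_0^E=2$ and $J_0^I=K+2$, with $K$ large. Then $d\le-K$. For the profile $I^*=\sqrt2\cos\theta$, direct integration gives

$$m_0^*=\frac{6+\sqrt2}{\pi}-\frac32\in(0,1),\qquad P_{00}=2,\qquad P_{01}=\frac{1+3\sqrt2}{\pi},\qquad P_{11}=1+\frac{3}{2\pi}.$$

This profile is a bump if we set $C=Km_0^*$ and $J=\big(1-\frac3{2\pi}\big)^{-1}<2$. The baseline has $a_0\in(0,1)$ and is stable.

As $K\to\infty$, one root of (14) tends to $-\infty$. The other two tend to $-\rho$ and $-\rho J(P_{01}^2/2-3/\pi)$. Since $P_{01}^2/2>1>3/\pi$, the bump is stable for large $K$.

**The homogeneous system.** Its divergence is $dg'(a)-1-\rho<0$, so it has no periodic orbit. The decomposition (7), with a decaying term for unequal initial values, gives

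$$m_0^E(t)\le\max_{s\le t}m_0^I(s)+\big(m_0^E(0)-m_0^I(0)\big)_+. \tag{15}$$

When $m_0^I$ is at its running maximum, therefore, $a\le C+u+2m_0^E(0)-Km_0^I$. Above a fixed level the network is silent at such times, so the maximum cannot grow. Both hypotheses of Lemma 2 hold.

**The input.** Apply $u(t)=Ue^{-(1+\varepsilon)(t-\lfloor t\rfloor)}$, which has one volley at each integer time. Put $\bar b=e^7b^*$ and take $U>C+\bar b$. We argue on the maximal interval on which $b\le\bar b$.

Initially $m_0^E=m_0^I=C/K$. If $m_0^I$ reached $2U/K$ for a first time, then (15) would give $a+b\le C+U+\bar b-2U<0$ at and just before that time. But then $m_0^I$ would be decreasing, a contradiction. Hence both mean activities stay below $2U/K$.

Between volleys,

$$\dot a=-a+C-\varepsilon u+2(1-\rho)m_0^E+d\,r_0.$$

Let $\zeta=\varepsilon/(2e^2)$, so that $\varepsilon u\ge2\zeta U$. Take $K\ge8/\zeta$ and then $U\ge2(C+\bar b)/\zeta$. Since $r_0\ge a_+$,

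$$\dot a\le-a-Ka_+-\zeta U.$$

After each volley, $a\le3U$. It therefore falls to $-\bar b$ within a time

$$\frac1K\log\Big(1+\frac{3K}{\zeta}\Big)+\frac{2\bar b}{\zeta U},$$

and stays at or below $-\bar b$ until the next volley. Choose $K$ and then $U$ so large that this time is at most $1/8$.

By (13), each full period multiplies $b$ by at most $e^{-\rho/8}$, and within a period $b$ grows by at most $e^6$. Thus $b$ never reaches $\bar b$, and $b\to0$. Lemma 2 completes the proof. ∎

### A prolonged pulse (Theorem 4)

Now $\rho>1$. Put $S=1+\rho$ and take

$$\beta=\frac54,\qquad J_0^E=\frac{2S}{\rho-1}>2,\qquad K=S+\delta,\qquad\text{so that}\quad d=S-\delta.$$

We choose first a small $\delta>0$, then a small angle $\phi>0$, and last a large amplitude $U$.

#### The bump

Set

$$b^*=\frac1{\cos\phi+\cos(\phi/2)},\qquad a^*=b^*\cos(\phi/2).$$

Then $g'(I^*)$ equals $5/4$ for $|\theta|<\phi$, equals $0$ within $\phi/2$ of $\pi$, and equals $1$ elsewhere. This profile is a bump for $C=a^*+Kr_0(a^*,b^*)$ and

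$$\frac1J=\langle g'(I^*)\sin^2\theta\rangle=\frac12+\frac{\phi^3}{24\pi}+O(\phi^5).$$

In particular $J<2$. As $\phi\to0$ we have $a_0\to1/2$, so the baseline is stable. Moreover,

$$\ell=-\rho J\langle g'(I^*)\cos2\theta\rangle=\frac{\rho J}{2\pi}\Big(\sin\phi-\frac14\sin2\phi\Big)>0.$$

As $\phi\to0$, polynomial (14) tends to $s\,[s^2+\delta s+\rho(1+K)]$. Two roots thus stay in the left half-plane. The constant term of (14) is positive, so the third root is negative. The bump is stable.

#### The homogeneous system

**Boundedness.** Replace $g$ by $\beta I_+$ and set $C+u=0$. In the region $a>0$,

$$\ddot a+(S-d\beta)\dot a+\rho(1+K\beta)a=0.$$

The characteristic roots are complex for small $\delta$, because $S^2/16<5\rho S$. Every solution therefore leaves this region within a fixed time.

In the silent region, $a$ is a combination of $e^{-\rho t}$ and $e^{-t}$, so a nonzero solution has at most one zero. Once it enters this region from $a>0$, it remains there. Consequently, all solutions decay exponentially, with a uniform constant relative to their initial size.

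The true homogeneous system with bounded input differs from this globally Lipschitz system by a bounded term. By Gronwall's inequality, over a suitable fixed time the norm of its state is at least halved, up to an additive constant. This proves hypothesis (i) of Lemma 2.

**Absence of cycles.** For $u=0$, the variable $w=SC+J_0^Em_0^E-\rho J_0^Im_0^I$ puts the system in Liénard form:

$$\dot a=w-F(a),\qquad \dot w=-\rho\,G'(a),$$

$$F(a)=Sa-dg(a),\qquad G'(a)=a+Kg(a)-C,\qquad G(a_0)=0.$$

We first show that, for small $\phi$,

$$a_-<a_0<a_+\ \text{ and }\ G(a_+)\le G(a_-)\quad\Longrightarrow\quad F(a_+)>F(a_-), \tag{16}$$

where $a_-$ and $a_+$ now denote two points on either side of $a_0$.

Let $s=a_+-a_0$. Convexity of $G'$ gives $G(a_0-s)\le G(a_0+s)$, so $a_-\le a_0-s$. The secant slope of $g$ on $[a_-,a_+]$ is therefore at most its secant slope on $[a_0-s,a_0+s]$. The latter is

$$1+\frac{\frac14(a_0+s-1)_+-(s-a_0)_+}{2s}\ \le\ 1+\frac{(2a_0-1)_+}{8(1-a_0)}.$$

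This is less than $S/d$ for small $\phi$, which proves (16).

A periodic orbit would consist of two graphs $a_-(w)<a_0<a_+(w)$, meeting at the extreme values $w_{\min}$ and $w_{\max}$. The function $H(w)=G(a_+(w))-G(a_-(w))$ vanishes at both ends and satisfies

$$\rho H'=F(a_+)-F(a_-).$$

Since $F'=\delta>0$ near $a_0$, we have $H'>0$, and hence $H<0$, just below $w_{\max}$. By (16), $H'>0$ wherever $H<0$. Going backward in $w$, the function $H$ can never return to zero. This contradicts $H(w_{\min})=0$ and proves hypothesis (ii).

#### The oscillation during the pulse

Apply the constant input $U$, and rescale the state as $X=(m_0^E,m_0^I)/U$. Call the homogeneous system with TF $\beta I_+$, drive $C+u=1$ and $\delta=0$ the *limit system*. It depends only on $\rho$. We write $\hat a$ for its total input, an affine function of $X$.

On bounded sets of $X$, the true dynamics is the limit system plus a forcing of size

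$$O\big(\delta+(1+b)/U\big). \tag{17}$$

The difference $(a+b)/U-\hat a$ obeys the same bound, and $X(0)=O(1/U)$. The constants are uniform for small $\delta$ and $\phi$.

In the limit system,

$$\ddot{\hat a}+f\dot{\hat a}+Q\hat a=\rho,\qquad (f,Q)=\begin{cases}(S,\ \rho),&\hat a<0,\\[2pt] \big(-S/4,\ \rho(1+5S/4)\big),&\hat a>0.\end{cases}$$

Its solutions are bounded, by the argument above. Its only fixed point is an unstable focus, distinct from $X=0$. The orbit of $X=0$ therefore tends to a periodic orbit $\Gamma$.

On $\Gamma$, the function $\hat a$ has one minimum and one maximum per period, since the half-lines $\dot{\hat a}=0$ on either side of the fixed point are transversals. The minimum is negative, because a linear unstable focus has no periodic orbit. Thus $\Gamma$ crosses $\hat a=0$ twice, transversally. Let $T_\Gamma$ be its period and $T_+$ the time it spends in $\hat a>0$.

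Start at a crossing, and put $\Theta(t)=\frac12\int_0^tf$ and $v=e^\Theta\hat a$. Between crossings,

$$\ddot v+(Q-f^2/4)\,v=\rho e^\Theta.$$

Multiply by $\dot v$ and integrate from one crossing to the next. Since $f\hat a<0$ in both regions, the change in $\dot v^2$ is

$$\big[\dot v^2\big]=-\rho\int fe^\Theta v\,dt>0.$$

At crossings $\dot v=e^\Theta\dot{\hat a}$, and $\dot{\hat a}$ is periodic. Hence

$$0<2\Theta(T_\Gamma)=S\,(T_\Gamma-\beta T_+). \tag{18}$$

So the active fraction of the cycle is less than $1/\beta$. The orbit $\Gamma$ is also asymptotically stable. Indeed, the vector field is continuous, the crossings are transversal and the divergence is $-f$, so its multiplier is $e^{-2\Theta(T_\Gamma)}<1$.

#### Decay of the bump

Asymptotic stability provides arbitrarily small compact neighborhoods of $\Gamma$ that the flow maps into their interiors after a fixed time. By Gronwall's inequality this persists under small forcing, and a forced solution stays close to an unforced one over any window of fixed length.

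Together with (18), this gives constants $t_0,e_0>0$ and $\vartheta<1$, depending only on $\rho$, with the following property. A solution that starts within $e_0$ of $X=0$, with forcing at most $e_0$, stays in a fixed bounded set. In each window of length $T_\Gamma$ after $t_0$, it spends at most a time $\vartheta T_\Gamma/\beta$ in the region $\hat a>-e_0$.

Put $\bar b=e^{\rho\beta(t_0+T_\Gamma)}$. Choose $\delta$ small, then $\phi$ as required above, and then $U$ large. We can arrange that $|X(0)|<e_0$, and that both errors described by (17) are below $e_0$ on a neighborhood of the bounded set whenever $b\le\bar b$.

As long as $b\le\bar b$, the condition $a+b>0$ then implies $\hat a>-e_0$. By (13), every full window after $t_0$ multiplies $b$ by at most $e^{-\rho(1-\vartheta)T_\Gamma}$. Since $b^*<1$, the value $\bar b$ is never reached. The trajectory is therefore bounded and $b\to0$.

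The constant input $U$ is a $\tau_s$-input for every $\tau_s$. Stopping its presynaptic activity at time $T$ gives the pulse in Theorem 4, and Lemma 2 completes the proof. ∎
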